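# THE EXACT EFFICIENCY BOUND FOR DECENTRALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

This paper determines how accurately a heterogeneous M-estimation problem can be solved in decentralized Federated Learning, when each of $K$ clients evaluates one stochastic gradient in each of $T$ steps. Under a volume condition on the network, a local asymptotic minimax bound with an exact constant is derived for all such procedures. The bound is the usual sandwich covariance, with each local sample size reduced by the time that information needs to cross the network $r$ times. The integer $r$ is an explicit function of the dimension and the smoothness. Apart from a boundary case of these two parameters, a one-step estimator attains the bound and provides valid confidence regions. On a vertex-transitive network of diameter $D$, with polynomially many clients and communication at every step, the best relative efficiency is $1-rD/T$. When this quantity has a negative limit, the parametric rate is lost, and the slower minimax rates are identified.

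*MSC2020 subject classifications.* Primary 62L20; secondary 62C20, 62L05.

*Key words and phrases.* Decentralized estimation, federated learning, heterogeneity, local asymptotic minimaxity, one-step estimation.

## 1. Introduction

Stochastic gradient descent (SGD), which goes back to Robbins and Monro (1951), evaluates one gradient per observation and then discards the observation. On a single machine, this economy is asymptotically free. Ruppert (1988) and Polyak and Juditsky (1992) showed that the averaged iterate has the sandwich covariance of the full-sample M-estimator. Duchi and Ruan (2021) showed that this covariance is a local asymptotic minimax bound.

In decentralized Federated Learning (DFL), the observations arrive at $K$ clients with different distributions, and only neighbors in a network exchange messages. Efficient estimation remains possible on a fixed network (Kar and Moura (2014)). Gu and Chen (2024) allowed $K$ to grow with the local sample size $T$. Their one-step estimator is efficient for $K=o(T)$ when the spectral gap is bounded below. When the gap is of order $K^{-q}$, they require $K=o(T^{1/(6q+1)})$, which is $K=o(T^{1/13})$ on a ring. They asked whether acceleration or bias correction can weaken these restrictions. Bonnerjee, Karmakar and Wu (2025) and Li, Lei and Wu (2026) have since refined the distribution theory of decentralized SGD. These results concern particular algorithms and leave open how much information the network itself destroys.

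Lower bounds are available in decentralized optimization, where graph distance is a familiar obstruction. See Scaman et al. (2017), Tyurin and Richtárik (2024) and Kluger, Attia and Koren (2026), and see Sun and Yuan (2026) for accelerated upper bounds. This theory determines complexities up to constant or logarithmic factors, whereas statistical efficiency is a question about the constant. Carpentiero et al. (2026) studied the limits imposed by graph distances in decentralized decision-making. Estimation by stochastic gradients has a further difficulty, because a client must choose where to evaluate each gradient before it has heard from distant clients.

This paper derives the efficiency bound for DFL. Let $H$ be the Hessian of the federated risk, and let $w_k$ and $S_k$ be the weight and the gradient covariance of client $k$. With a final global synchronization, as in Gu and Chen (2024), the optimal covariance is

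$$H^{-1}\Big(\sum_{k=1}^K\frac{w_k^2S_k}{T-e_r(k)}\Big)H^{-1},$$

where $e_r(k)$ is the time at which $r$ successive sweeps of information across the network can be completed at client $k$. The first $e_r(k)$ observations of this client are therefore lost to first order, whatever the algorithm and however long the messages. Under a Lipschitz Hessian, $r=1$ in dimensions $d\le3$ and $r=2$ for $5\le d\le16$. In general, $r$ grows logarithmically with $d$. For example, on a ring with $d\le3$ and communication at every step, the best relative efficiency is $1-K/(2T)$. If $K/T$ has a limit above 2, the best rate falls from $(KT)^{-1/2}$ to $(KT)^{-2/(4+d)+o(1)}$.

The proposed estimator combines one-step correction (Bickel (1975), Gu and Chen (2024)) with successive localization. The latter idea comes from multistage regression designs (Tang, Banerjee and Michailidis (2011), Belitser, Ghosal and van Zanten (2012)). The lower bound uses tilted distributions as in Duchi and Ruan (2021), and nested perturbations related to those of Duchi, Ruan and Yun (2018) for batched optimization. A network has no common batches, since nearby clients can interact many times during one sweep. The main new step is a comparison with a censored experiment that reveals each scale of the perturbation to each client at its own time. This comparison loses nothing in the constant.

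Section 2 describes the setting. The lower bound is stated in Section 3, and the matching estimator and confidence regions are given in Section 4. Section 5 treats the slower rates, Section 6 weak heterogeneity, and Section 7 specific networks. Section 8 discusses what remains open. All proofs are in the Supplementary Material (SM) that follows.

## 2. Preliminaries

Consider $K\ge2$ clients with weights satisfying $\sum_kw_k=1$ and $L^{-1}\le Kw_k\le L$. Write $|\cdot|$ for the Euclidean or spectral norm and $\mathbb B(x,h)$ for a closed ball in $\mathbb R^d$. The parameter space is $\Phi=\mathbb B(0,3)$.

When client $k$ queries $\theta\in\Phi$, it receives a fresh response $Y\sim P_k(\cdot\mid\theta)$ with mean $\nabla F_k(\theta)$ and covariance $S_k(\theta)$. In M-estimation, $Y=\nabla f_k(\theta;\xi)$ for a new observation $\xi$. We call $P=(P_1,\dots,P_K)$ a *problem*. The target $\theta^*=\theta^*(P)$ minimizes $F=\sum_kw_kF_k$. Put

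$$N=KT,\qquad H=\nabla^2F(\theta^*),\qquad S_k=S_k(\theta^*),\qquad V_0=T^{-1}\sum_kw_k^2S_k .$$

The full-sample benchmark is the covariance $H^{-1}V_0H^{-1}$.

Limits are taken along sequences with $T\to\infty$. The problem, the network and $K$ may vary along the sequence, while $d$ and the constants $\mu,L>0$ and $\beta>1$ are fixed. The letters $c,C$ denote positive constants. The Hölder norm $\|\cdot\|_{C^\beta}$ on $\Phi$ controls the derivatives up to order $l=\lceil\beta\rceil-1$ and the $(\beta-l)$-Hölder constants of those of order $l$.

**ASSUMPTION 2.1.** $\limsup|\theta^*|<1$, $\nabla^2F\succeq\mu I$ on $\Phi$, and $\|\nabla F\|_{C^\beta}\le L$.

**ASSUMPTION 2.2.** For all $k$ and $\theta$, $\int|y|^4P_k(dy\mid\theta)\le L$ and $S_k\succeq\mu I$. Moreover, $\max_k\sup_{|\theta-\theta^*|\le\epsilon_N}|S_k(\theta)-S_k|\to0$ whenever $\epsilon_N\to0$.

The case $\beta=2$ is that of a Lipschitz Hessian. Convexity and smoothness are required only of the federated risk, so nonsmooth losses such as the quantile loss are allowed.

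### 2.1. The connection network

The clients form a known connected undirected graph with distance $\operatorname{dist}$ and diameter $D$. Neighbors exchange messages of any size after steps $\tau,2\tau,\dots,T$, where $\tau$ divides $T$ and may grow. Thus the response of client $j$ at step $s$ can affect the query of client $k$ at step $t$ exactly when

$$s<t\quad\text{and}\quad\lceil s/\tau\rceil+\operatorname{dist}(j,k)\le\lceil t/\tau\rceil. \tag{1}$$

We write this transitive relation as $(j,s)\prec(k,t)$. Let $\bar T=\max\{T,\tau D\}$.

**ASSUMPTION 2.3.** Either (a) for every fixed $\epsilon>0$, the smallest graph ball of radius $\epsilon\bar T/\tau$ contains at least $KN^{-o(1)}$ clients, or (b) the graphs are complete.

Condition (a) holds for paths, rings, ring lattices, and grids and tori of fixed dimension. It holds for arbitrary graphs if $K$ is bounded or $\tau D=o(T)$. Section 7 verifies it for all vertex-transitive graphs with bounded $\tau$ and polynomially many clients.

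### 2.2. First-order procedures

In a *first-order procedure*, each client makes one query per step. The query $(k,t)$ is any measurable function of a shared random seed and the responses $(j,s)\prec(k,t)$. This is a graph oracle model in the sense of Woodworth et al. (2018). It includes decentralized SGD, gradient tracking, exact diffusion and their accelerated versions.

The final estimator is a function of the seed and the *reported* responses, which are those with $t\le T_k$. We consider two reporting rules:

$$T_k=T\qquad\text{or}\qquad T_k=T-\tau\{\operatorname{dist}(k,o)-1\}_+ .$$

The first allows one global synchronization at the end. The second requires a given client $o$ to produce the estimate without it. All results hold for both rules unless one is specified.

### 2.3. Sweeps and waiting times

Define

$$\varphi(a)=\frac{\beta(1+da)}{2\beta+d},\qquad a_0=0,\qquad a_{i+1}=\varphi(a_i),\qquad r=\min\Big\{i:a_i\ge\frac1{2\beta}\Big\}. \tag{2}$$

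The interpretation is as follows. Queries spread over a ball of radius $N^{-a}$ can locate $\theta^*$ to within about $N^{-\varphi(a)}$. A query contributes at the parametric scale only if it lies within about $N^{-1/(2\beta)}$ of $\theta^*$. Hence $r$ counts the localizations needed before useful sampling can begin.

We have $\varphi(0)>0$, $\varphi(a)\ge\beta a$ on $[0,1/(2\beta)]$, and $\varphi(1/(2\beta))=1/2$. It follows that $r$ is finite and $a_0<\dots<a_r<1/2$. We call the setting *noncritical* if $a_r>1/(2\beta)$.

**REMARK.** With $x=\beta d/(2\beta+d)$, recursion (2) gives $2\beta a_i=(\beta-x)(1+x+\dots+x^{i-1})$. Hence $r=\log_\beta d+O(1)$ as $d\to\infty$. If $\beta$ is an integer and $2\beta a_i=1$, the rational root theorem makes $x$ an integer, which forces $i=1$ and $d=2\beta(\beta-1)$. For $\beta=2$, the only critical dimension is therefore $d=4$. In that case of smoothness, $r=1,2,3$ for $d\le3$, $5\le d\le16$ and $17\le d\le45$, respectively.

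Each localization needs data from all parts of the network. The corresponding *waiting times* are

$$e_0(k)=0,\qquad e_{i+1}(k)=\max_j\{e_i(j)+\tau\operatorname{dist}(j,k)\}. \tag{3}$$

In particular, $e_1(k)$ is $\tau$ times the eccentricity of $k$. We have $e_1(k)\ge\tau D/2$, $e_i(k)\le i\tau D$ and $e_{i+1}(k)\ge e_i(k)+\tau$. Define the effective sample sizes and their covariance by

$$n_k=T_k-e_r(k),\qquad V=\sum_{k=1}^K\frac{w_k^2S_k}{n_k}. \tag{4}$$

## 3. The efficiency bound in DFL

Let $\mathcal N(P)$ be the set of problems $P'$, with risks $F_k'$, such that for all $k$ and $\theta$,

$$\Big|\frac{dP_k'(\cdot\mid\theta)}{dP_k(\cdot\mid\theta)}-1\Big|\le\frac1{\log N},\qquad\|\nabla F_k'-\nabla F_k\|_{C^\beta}\le\frac1{\log N}.$$

A *loss* is a bounded, uniformly continuous function $\ell:\mathbb R^d\to[0,\infty)$ whose sublevel sets are convex and symmetric. Let $Z$ be a standard normal vector in $\mathbb R^d$.

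**THEOREM 1.** *Suppose Assumptions 2.1–2.3 hold and $\min_kn_k\ge cT$. For every loss $\ell$ and every sequence of first-order procedures, even one that knows $P$,*

$$\liminf\ \sup_{P'\in\mathcal N(P)}\mathrm E_{P'}\,\ell\big(V^{-1/2}H\{\hat\theta-\theta^*(P')\}\big)\ \ge\ \mathrm E\,\ell(Z). \tag{5}$$

*Without the condition on $\min_kn_k$, inequality (5) holds if each $n_k$ in $V$ is replaced by any number in $[\max\{n_k,cT\},T]$.*

The bound holds around every problem satisfying the assumptions, including those with identical clients. Differences between clients that vanish as $N$ grows are enough to cause the full loss. Section 6 determines how quickly they must vanish to become harmless.

**REMARK.** Some condition such as Assumption 2.3 is needed. Attach a path of length $cT$ to a clique with $K\gg T^3$ clients. The path has weight $o(N^{-1/2})$ and can be ignored, although it determines the eccentricities.

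## 4. Efficient one-step estimator

We next construct a procedure that attains (5). It uses $\beta$, the graph and the weights. It needs neither $\mu$ nor $L$, and it evaluates no second derivative of a loss.

### 4.1. Exploration

Let $m=\lceil T/\log N\rceil$, so that $m=o(T)$. Fix a smooth kernel $W$ supported on $\mathbb B(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$.

An *exploration* has a center $x_0\in\mathbb B(0,1)$ and a radius $h\in[N^{-1/(2\beta)},1]$. Each client queries $m$ independent uniform points $X_{kt}$ of $\mathbb B(x_0,2h)$ and receives responses $Y_{kt}$. Set $b=(h^d/N)^{1/(2\beta+d)}$. For a set $A$ of clients, we estimate $G_A=\sum_{k\in A}w_k\nabla F_k$ by

$$\widehat G_A(x)=\frac{\operatorname{vol}\mathbb B(x_0,2h)}{mb^d}\sum_{k\in A}w_k\sum_{t=1}^mW\Big(\frac{X_{kt}-x}b\Big)Y_{kt}\,1\{|Y_{kt}|\le b^{-\beta}\}.$$

**LEMMA 1.** *If Assumption 2.2 holds and $\|G_A\|_{C^\beta}\le L$, then with probability at least $1-N^{-1}$,*

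$$\sup_{x\in\mathbb B(x_0,h)}\big\{|\widehat G_A(x)-G_A(x)|+b\,|\nabla\widehat G_A(x)-\nabla G_A(x)|\big\}\le Cb^\beta\log^2N .$$

The procedure makes $r+1$ explorations with all clients, starting from $\hat\theta_0=0$ and $h_1=1$. Exploration $i$ has center $\hat\theta_{i-1}$, radius $h_i$ and bandwidth $b_i$, and gives an estimate $\widehat G_i$ of $\nabla F$. Then

$$\hat\theta_i=\mathop{\arg\min}_{x\in\mathbb B(0,1)\cap\mathbb B(\hat\theta_{i-1},h_i)}|\widehat G_i(x)|,\qquad h_{i+1}=\max\{b_i^\beta\log^3N,\ N^{-1/(2\beta)}\}, \tag{6}$$

with ties broken lexicographically. Client $k$ performs exploration $i+1$ in the $m$ steps after time

$$s_i(k)=e_i(k)+im',\qquad m'=\tau(\lceil m/\tau\rceil-1)<m. \tag{7}$$

By that time it has received all data from exploration $i$, as verified in the SM. All clients therefore use the same centers, although they start at different times.

### 4.2. Asymptotic normality and confidence regions

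After its last exploration, each client makes all remaining queries at $\hat\theta_r$. Let $n_k'=T_k-s_r(k)-m$ be the number of these responses that are reported. Let $\bar Y_k$ and $\widehat S_k$ be their sample mean and unbiased sample covariance. Define

$$\widehat H=\nabla\widehat G_{r+1}(\hat\theta_{r+1}),\qquad\widehat V=\sum_kw_k^2\widehat S_k/n_k',$$

$$\hat\theta^{\rm os}=\hat\theta_{r+1}-\widehat H^{-1}\Big\{\sum_kw_k\bar Y_k+\widehat G_{r+1}(\hat\theta_{r+1})-\widehat G_{r+1}(\hat\theta_r)\Big\}. \tag{8}$$

If $\widehat H$ is singular, put $\hat\theta^{\rm os}=\hat\theta_{r+1}$. The last two terms in braces carry the accurately measured gradient from $\hat\theta_r$ to $\hat\theta_{r+1}$.

**THEOREM 2.** *Suppose Assumptions 2.1 and 2.2 hold, the setting is noncritical, and $\min_kn_k\ge cT$. On every sequence of connected graphs, and with no restriction on $K$,*

$$V^{-1/2}H(\hat\theta^{\rm os}-\theta^*)\xrightarrow{d}Z,\qquad|\widehat H-H|+N|\widehat V-V|\xrightarrow{p}0 .$$

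*Consequently, if $\chi^2_{d,p}$ is the upper $p$-quantile of $\chi_d^2$, the region*

$$\big\{\theta:(\hat\theta^{\rm os}-\theta)^T\widehat H^T\widehat V^{-1}\widehat H(\hat\theta^{\rm os}-\theta)\le\chi^2_{d,p}\big\}$$

*has coverage tending to $1-p$, uniformly over $\mathcal N(P)$.*

The queries do not depend on the reporting rule. Without a final synchronization, a single run therefore gives every client its own efficient estimate. In the critical case, the same proof gives Theorem 2 with $r+1$ in place of $r$.

**COROLLARY 1.** *Suppose Assumptions 2.1–2.3 hold.*

(i) *If the setting is noncritical and $\min_kn_k\ge cT$, the infimum over first-order procedures of the maximal risk in (5) tends to $\mathrm E\ell(Z)$, and $\hat\theta^{\rm os}$ attains this limit.*

(ii) *Asymptotic normality with the full-sample covariance $H^{-1}V_0H^{-1}$ is attainable uniformly over $\mathcal N(P)$ if and only if $\tau D=o(T)$.*

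Part (ii) gives the limit of what acceleration or bias correction can achieve for the question of Gu and Chen (2024). The spectral gap does not enter. Two equal cliques joined by one edge have a Metropolis–Hastings gap of order $K^{-2}$, as does a ring. For bounded $\tau$, the former permit full efficiency for every $K$, whereas the ring requires $K=o(T)$.

## 5. Convergence rates below the threshold

If part of the network cannot wait for $r$ sweeps, the loss is polynomial in $N$. Its exponent is determined by the number of explorations that can be completed.

**THEOREM 3.** *Suppose Assumptions 2.1 and 2.2 hold, and let $1\le i\le r$.*

(i) *If $\min_k\{T_k-e_{i-1}(k)\}\ge cT$, then $\hat\theta_i$ depends only on reported responses, and for every $a<a_i$,*

$$\sup_{P'\in\mathcal N(P)}\mathrm P_{P'}\big(|\hat\theta_i-\theta^*(P')|>N^{-a}\big)\to0 .$$

(ii) *If Assumption 2.3 holds and $\min_k\{T_k-e_i(k)\}\le\tau-c\bar T$, then for every $a>a_i$ and every sequence of first-order procedures,*

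$$\sup_{P'\in\mathcal N(P)}\mathrm P_{P'}\big(|\hat\theta-\theta^*(P')|>N^{-a}\big)\to1 .$$

When both conditions hold, the minimax rate is $N^{-a_i+o(1)}$. Since $a_r<1/2$, part (ii) also rules out uniformly valid confidence regions of diameter $O_p(N^{-1/2})$. The term $\tau$ in its condition includes the case $T_k=e_i(k)$ when the number of communication rounds and the diameter are bounded.

## 6. Weakly heterogeneous clients

If the clients are known to be similar, a small neighborhood can locate $\theta^*$ approximately without a sweep. We use the heterogeneity measure of Gu and Chen (2024).

**ASSUMPTION 6.1.** $\max_k\|\nabla F_k\|_{C^\beta}\le L$, and for a known $a_0\in(0,1/2)$ and $\kappa=N^{-a_0}$,

$$\sup_{\theta\in\Phi}\sum_kw_k|\nabla F_k(\theta)-\nabla F(\theta)|^2\le\kappa^2. \tag{9}$$

In this section, recursion (2) starts from this value of $a_0$, so $r=0$ is possible. The neighborhood $\mathcal N(P)$ is restricted to problems that satisfy (9) with $2\kappa$ in place of $\kappa$.

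**THEOREM 4.** *Suppose Assumptions 2.1, 2.2, 2.3(a) and 6.1 hold, $\tau D=O(T)$ and $\min_kn_k\ge cT$. Then (5) holds with the new value of $r$. If $a_r>1/(2\beta)$, a modification of (8) satisfies the conclusions of Theorem 2.*

Under a Lipschitz Hessian, the dividing level of heterogeneity is thus $N^{-1/4}$. If $\kappa$ is polynomially smaller, there is no waiting cost. If it is polynomially larger, every client loses at least one full sweep.

## 7. Examples of networks

In a vertex-transitive graph, $e_i(k)=i\tau D$ for all $k$. The bound is then a scalar multiple of the full-sample covariance, even when the $S_k$ differ.

**COROLLARY 2.** *Suppose Assumptions 2.1 and 2.2 hold, the graphs are vertex-transitive, $\tau$ is bounded, $K\le T^C$, and $\tau D/T\to\lambda<\infty$. Allow a final synchronization.*

(i) *If $r\lambda<1$ and the setting is noncritical, the optimal asymptotic covariance is $(1-r\lambda)^{-1}H^{-1}V_0H^{-1}$.*

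(ii) *If $(i-1)\lambda<1<i\lambda$ for some $1\le i\le r$, the minimax rate is $N^{-a_i+o(1)}$.*

Table 1 gives further cases for equal weights and equal $S_k$, where the variance inflation is $K^{-1}\sum_kT/n_k$. The path and ring entries are limits of Riemann sums as $K\to\infty$. The last row describes server-based learning with $R$ equally spaced rounds. In the noncritical case, exactly $r+1$ rounds are needed there for the parametric rate.

TABLE 1. *Optimal variance relative to the full-sample M-estimator, with $\lambda=\lim\tau D/T>0$.*

| Network | Reporting rule | Variance inflation | Range |
|---|---|---|---|
| Ring or torus | Final synchronization | $\dfrac1{1-r\lambda}$ | $r\lambda<1$ |
| Path | Final synchronization | $\dfrac2\lambda\log\dfrac{1-(r-1/2)\lambda}{1-r\lambda}$ | $r\lambda<1$ |
| Ring | At one client | $\dfrac1\lambda\log\dfrac{1-r\lambda}{1-(r+1)\lambda}$ | $(r+1)\lambda<1$ |
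| Complete, $\tau=T/R$ | Either | $\dfrac R{R-r}$ | $R>r$ |

## 8. Discussion

This study identifies the first-order cost of decentralization as a waiting time, which combines the geometry of the network with the difficulty of locating a root nonparametrically. The lower bounds concern one-pass procedures that access the losses through stochastic gradients. Stored observations, sample Hessians or a known parametric form of the risks lead to different experiments.

The exact constant is not determined here in three cases: the critical setting $a_r=1/(2\beta)$, the transition window $\min_kn_k=o(T)$, and networks that violate Assumption 2.3, such as bounded-degree expanders with $T/\tau$ of order $\log K$. Estimator (8) is meant to establish attainability. Its messages grow with $N$, and its kernel smoothing will need large samples when $d$ is large. The efficiency bound under a limit on message size is also open.

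## SUPPLEMENTARY MATERIAL

All statements below are for sufficiently large $N$. Both $e_i(k)$ and $T_k$ are multiples of $\tau$, and they change by at most $\tau$ along an edge. By (1), every predecessor of a reported response is therefore reported.

### S1. A partition of the network

Given a partition of the clients into cells $A$, put $w_A=\sum_{k\in A}w_k$ and

$$\underline e_0(k)=0,\qquad\underline e_{i+1}(k)=\max_A\min_{j\in A}\{\underline e_i(j)+\tau\operatorname{dist}(j,k)\}.$$

These numbers are multiples of $\tau$ and change by at most $\tau$ along an edge. By induction, they are nondecreasing in $i$.

**LEMMA S1.** *Under Assumption 2.3, for every fixed $\epsilon>0$ there is a partition with $\min_Aw_A\ge N^{-o(1)}$ such that:*

(i) *$\underline e_i(k)\ge e_i(k)-8i\epsilon\bar T$, and $T_k-e_i(k)$ varies by at most $8\epsilon\bar T$ within a cell;*

(ii) *if $t\le\underline e_{i+1}(k)$, there is a cell $A$ such that every $(j,s)\prec(k,t)$ satisfies $s\le\underline e_{i+1}(j)$, and also $s\le\underline e_i(j)$ when $j\in A$.*

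**PROOF.** For a complete graph, split the clients into two nearly equal cells. Then $\underline e_i(k)=e_i(k)=i\tau$ and $T_k=T$, so (i) holds.

Under condition (a), let $R=\epsilon\bar T/\tau$. Take a maximal set of centers with pairwise distances greater than $2R$, and assign each client to a nearest center. Each cell contains the ball of radius $R$ about its center and has diameter at most $4R$ in the graph metric. This gives the bound on $w_A$ and the second claim of (i). For the first claim, let $j^*$ attain the maximum in (3). By induction, every $j$ in the cell of $j^*$ satisfies

$$\underline e_i(j)+\tau\operatorname{dist}(j,k)\ge e_i(j^*)+\tau\operatorname{dist}(j^*,k)-8i\epsilon\bar T-8\tau R .$$

The right-hand side equals $e_{i+1}(k)-8(i+1)\epsilon\bar T$.

For (ii), relation (1) gives $s\le\underline e_{i+1}(k)-\tau\operatorname{dist}(j,k)$. This is at most $\underline e_{i+1}(j)$ for all $j$. It is at most $\underline e_i(j)$ for $j$ in the cell attaining the maximum that defines $\underline e_{i+1}(k)$. ∎

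### S2. Nested alternatives and the censored experiment

Fix $\epsilon\in(0,1)$ and the partition of Lemma S1. Fix an integer $q\ge0$ and exponents

$$0<\alpha_0<\dots<\alpha_q,\qquad\alpha_{i+1}>\varphi(\alpha_i). \tag{S1}$$

Put $\delta_i=N^{-\alpha_i}$ and $\rho_i=\delta_i^{1/\beta}\log^2N$. Constants in this section may depend on $\epsilon$.

*Perturbed risks.* Take a smooth $\psi_0:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,-2]$, equals 0 on $[0,\infty)$, and has $|\psi_0'|\le1$. Let

$$\psi(x)=\psi_0(\epsilon\log|x|),\qquad M(x)=\psi(x)I+\nabla\psi(x)x^T,$$

with $\psi(0)=1$. Then $M(x)u$ is the gradient of $\psi(x)u^Tx$. The matrix $M(x)$ equals $I$ near the origin, vanishes for $|x|\ge1$, and satisfies

$$|M(x)-\psi(x)I|\le\epsilon. \tag{S2}$$

Consider vectors $u_{ik}$ with $|u_{ik}|\le C\delta_i$, for $0\le i\le q$. Starting from $x_0=\theta^*$, define $x_{i+1}$ and the gradient fields $v_{ik}$ by

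$$\nabla F(x_{i+1})=-\sum_{l\le i}\sum_kw_ku_{lk},\qquad v_{ik}(\theta)=M\Big(\frac{\theta-x_i}{\rho_i}\Big)u_{ik}. \tag{S3}$$

By strong convexity, $x_{i+1}$ exists, is unique, and satisfies $|x_{i+1}-x_i|\le C\delta_i$. The point $x_i$ depends only on levels below $i$. Since $\delta_i=o(\rho_i)$ and $\rho_{i+1}=o(\rho_i)$, the following hold.

(a) The sum $\sum_{l\ge i}v_{lk}$ is bounded by $C\delta_i$ and vanishes outside $\mathbb B(x_i,\rho_i)$.

(b) $v_{ik}(x_{q+1})=u_{ik}$.

(c) $\|v_{ik}\|_{C^\beta}\le C\delta_i\rho_i^{-\beta}=o(1/\log N)$.

*Perturbed distributions.* For $\theta\in\mathbb B(x_0,\rho_0)$ and $Y\sim P_k(\cdot\mid\theta)$, let $\eta=Y-\nabla F_k(\theta)$ and $\eta'=\eta1\{|\eta|\le B\}$. Define

$$g=g_{k,\theta}(Y)=(\mathrm E\,\eta'\eta'^T)^{-1}(\eta'-\mathrm E\eta').$$

Assumption 2.2 gives $|\mathrm E\eta'\eta'^T-S_k|\le CB^{-2}+o(1)$, uniformly in $k$ and $\theta$. For a sufficiently large constant $B$, therefore,

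$$\mathrm Eg=0,\qquad\mathrm E\,Yg^T=I,\qquad|g|\le C,\qquad\mathrm E\,gg^T\preceq(1+\epsilon)S_k^{-1}. \tag{S4}$$

For $|v|\le C\delta_0$, the *tilt by $v$* is the law with density $1+v^Tg$ relative to $P_k(\cdot\mid\theta)$. Its mean is $\nabla F_k(\theta)+v$. Such densities exceed $1/2$, so comparison with the chi-squared divergence gives

$$\mathrm{KL}(\text{tilt by }v\ \|\ \text{tilt by }v')\le C|v-v'|^2. \tag{S5}$$

Let $P^u$ be the problem obtained by tilting $P_k(\cdot\mid\theta)$ by $\sum_{i\le q}v_{ik}(\theta)$. By (a) and (c), $P^u\in\mathcal N(P)$, and its federated risk is strongly convex. By (b) and (S3), $\theta^*(P^u)=x_{q+1}$.

*The prior.* For $i<q$ and $k\in A$, set $u_{ik}=\delta_iU_{iA}$, where the $U_{iA}$ are independent and uniform on $\mathbb B(0,1)$. The top level $(u_{qk})_k$ is either deterministic or drawn independently in the same way.

Say that $(k,t)$ has *stage* $i<q$ if $\underline e_i(k)<t\le\underline e_{i+1}(k)$, and stage $q$ if $t>\underline e_q(k)$. Fix a procedure. Let $\mathbb P$ be the joint law of $u$, the seed and all responses when the problem is $P^u$. Let $\mathbb Q$ be the corresponding law in the *censored experiment*, where a stage-$i$ query at $\theta$ is answered from the tilt by $\sum_{l\le i}v_{lk}(\theta)$.

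**LEMMA S2.** *The total variation distance between $\mathbb P$ and $\mathbb Q$ tends to zero, uniformly over procedures.*

**PROOF.** Generate each response from its query, its tilt and an independent uniform variable. Consider a query $\theta_{kt}$ of stage $i<q$, and let $A$ be the cell in Lemma S1(ii). All predecessors of this query have stage at most $i$, and those in $A$ have stage below $i$. Under $\mathbb Q$, induction along $\prec$ shows that $\theta_{kt}$ is a function of the seed, the uniform variables, the levels below $i$, and $(U_{iA'})_{A'\ne A}$. The vector $U_{iA}$ is independent of this collection.

By (a), the tilts used by $\mathbb P$ and $\mathbb Q$ at this query differ by at most $C\delta_{i+1}$. They agree unless $|\theta_{kt}-x_{i+1}|\le\rho_{i+1}$. By (S3), this event implies

$$\Big|\nabla F(\theta_{kt})+\sum_{l\le i}\sum_jw_ju_{lj}\Big|\le C\rho_{i+1}.$$

Given the collection above, this confines $U_{iA}$ to a ball of radius $C\rho_{i+1}/(w_A\delta_i)$. The event thus has $\mathbb Q$-probability at most $N^{o(1)}(\rho_{i+1}/\delta_i)^d$.

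At stage $q$ the two tilts agree. The chain rule for relative entropy and (S5) give

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le N^{1+o(1)}\sum_{i<q}\delta_{i+1}^2\Big(\frac{\rho_{i+1}}{\delta_i}\Big)^d=\sum_{i<q}N^{1+d\alpha_i-(2+d/\beta)\alpha_{i+1}+o(1)}.$$

This tends to zero by (S1). Pinsker's inequality completes the proof. ∎

### S3. Proof of Theorem 1

We use the Hájek–Le Cam minimax theorem in the following form (van der Vaart and Wellner (1996), Theorem 3.11.5). Suppose that, under $\mathbb Q_0$ and for each fixed $z\in\mathbb R^d$,

$$\log\frac{d\mathbb Q_z}{d\mathbb Q_0}=z^T\Delta-\frac\gamma2|z|^2+o_p(1),\qquad\Delta\xrightarrow{d}\sqrt\gamma\,Z. \tag{S6}$$

Then every estimator sequence $\hat z$ satisfies

$$\sup_{\mathcal I\text{ finite}}\ \liminf\ \max_{z\in\mathcal I}\mathrm E_{\mathbb Q_z}\ell(\hat z-z)\ge\mathrm E\ell(Z/\sqrt\gamma).$$

We prove the general form of Theorem 1, so let $\max\{T_k-e_r(k),cT\}\le n_k\le T$. The eigenvalues of $NV$ are bounded away from zero and infinity.

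*Step 1: the least favorable direction.* Take $q=r$ and $\alpha_r=1/2$. Since $a_r<1/2$ and $\varphi$ is continuous, we can choose $\alpha_i$ slightly above $a_i$ for $i<r$ so that (S1) holds. For fixed $z$, let the top level be

$$u_{rk}=-\frac{w_k}{n_k}S_kV^{-1/2}z .$$

Then $|u_{rk}|\le C|z|N^{-1/2}$, and

$$\sum_kw_ku_{rk}=-V^{1/2}z,\qquad\sum_kn_k\,u_{rk}^TS_k^{-1}u_{rk}=|z|^2. \tag{S7}$$

Denote the resulting joint laws by $\mathbb P_z$ and $\mathbb Q_z$.

By (S3), $\nabla F(x_{r+1})-\nabla F(x_r)=V^{1/2}z$. Both points lie within $C\delta_0$ of $\theta^*$, so $V^{-1/2}H(x_{r+1}-x_r)=z+o(1)$, uniformly over the prior. Put $\hat z=V^{-1/2}H(\hat\theta-x_r)$. Since $\ell$ is bounded and uniformly continuous, Lemma S2 shows that for each finite $\mathcal I$ the maximal risk in (5) is at least

$$\max_{z\in\mathcal I}\mathrm E_{\mathbb Q_z}\ell(\hat z-z)-o(1). \tag{S8}$$

*Step 2: the information about $z$.* Restrict $\mathbb Q_z$ to the seed, the levels below $r$ and the reported responses. Then $\hat z$ is a statistic. Given the past, only stage-$r$ responses have laws that depend on $z$.

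For such a response, write $v_{rk}(\theta_{kt})=B_{kt}z$ and $v=\sum_{l<r}v_{lk}(\theta_{kt})$. The likelihood ratio is

$$\frac{d\mathbb Q_z}{d\mathbb Q_0}=\prod(1+z^T\zeta_{kt}),\qquad\zeta_{kt}=\frac{B_{kt}^Tg}{1+v^Tg},$$

where $g$ is evaluated at the response and the product is over reported stage-$r$ pairs. Order these pairs by time and then by client. Under $\mathbb Q_0$, the $\zeta_{kt}$ are martingale differences of size $O(N^{-1/2})$. Let $J$ be the sum of their conditional covariances. Then $\sum\zeta_{kt}\zeta_{kt}^T-J=O_p(N^{-1/2})$, and Taylor expansion gives

$$\log\frac{d\mathbb Q_z}{d\mathbb Q_0}=z^T\sum\zeta_{kt}-\tfrac12z^TJz+o_p(1). \tag{S9}$$

In the rest of this proof, $C$ does not depend on $\epsilon$. By (S2) and (S4), each conditional variance of $z^T\zeta_{kt}$ is at most $(1+C\epsilon)u_{rk}^TS_k^{-1}u_{rk}$.

Client $k$ contributes $\{T_k-\underline e_r(k)\}_+$ terms. If $\tau D\le4T$, Lemma S1 bounds this number by $n_k+32r\epsilon T\le(1+C\epsilon)n_k$. If $\tau D>4T$, the number is zero for small $\epsilon$, because $e_r(k)\ge\tau D/2$. By (S7), $J\preceq\gamma I$ with $\gamma=1+C\epsilon$.

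*Step 3: completing the information.* The matrix $J$ is random, but it is a function of the observed variables. Append $N$ conditionally independent Gaussian observations with mean $N^{-1/2}(\gamma I-J)^{1/2}z$ and covariance $I$. By (S9), the enlarged experiment has the expansion in (S6).

Here $\Delta$ is a sum of at most $2N$ martingale differences. Their conditional covariances sum exactly to $\gamma I$, and their conditional fourth moments are $O(N^{-2})$. The martingale central limit theorem gives $\Delta\xrightarrow{d}\sqrt\gamma Z$.

The minimax theorem and (S8) now bound the left-hand side of (5) below by $\mathrm E\ell(Z/\sqrt\gamma)$. Let $\epsilon\downarrow0$. ∎

### S4. Proof of Lemma 1

The definition of $b$ gives $b\le h$ and $(h/b)^d=Nb^{2\beta}$. Also, $Km\ge N/\log N$.

Fix $x\in\mathbb B(x_0,h)$. Without truncation, the mean of $\widehat G_A(x)$ is $\int W(u)G_A(x+bu)\,du$. By Taylor's theorem and the vanishing moments of $W$, the biases of $\widehat G_A$ and $b\nabla\widehat G_A$ are at most $Cb^\beta$. Truncation changes the conditional mean of a response by at most $b^\beta\mathrm E(|Y_{kt}|^2\mid X_{kt})\le Cb^\beta$, so these bounds still hold with truncation.

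Each entry of $\widehat G_A(x)$ or $b\nabla\widehat G_A(x)$ is a sum of independent terms. The size of each term and the total variance are bounded, respectively, by

$$\frac{C(h/b)^db^{-\beta}}{Km}\le Cb^\beta\log N,\qquad\frac{C(h/b)^d}{Km}\le Cb^{2\beta}\log N .$$

For any fixed $C_1$, Bernstein's inequality bounds the deviation from the mean by $Cb^\beta\log^2N$, except with probability $N^{-C_1}$. These random functions and their means have Lipschitz constants bounded by a fixed power of $N$. A union bound over a net of polynomial size completes the proof. ∎

### S5. Proofs of Theorem 2 and Corollary 1

*Feasibility of the schedule.* A response of client $j$ in exploration $i+1$ occurs at a step $s$ with $\lceil s/\tau\rceil\le\{s_i(j)+m'\}/\tau+1$. By (3) and (7),

$$\lceil s/\tau\rceil+\operatorname{dist}(j,k)\le s_{i+1}(k)/\tau+1 .$$

Moreover, $s_i(k)+m\le s_i(k)+m'+\tau\le s_{i+1}(k)$. By (1), all these responses are available to client $k$ at step $s_{i+1}(k)+1$. Finally, $n_k-(r+1)m\le n_k'\le n_k$, so $n_k'/n_k\to1$ uniformly in $k$.

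*Localization.* Suppose $\theta^*\in\mathbb B(\hat\theta_{i-1},h_i)$, and apply Lemma 1 conditionally on the earlier explorations. Since $\theta^*$ is feasible in (6), with probability at least $1-N^{-1}$,

$$\mu|\hat\theta_i-\theta^*|\le|\nabla F(\hat\theta_i)|\le|\widehat G_i(\theta^*)|+Cb_i^\beta\log^2N\le2Cb_i^\beta\log^2N. \tag{S10}$$

Then $\theta^*\in\mathbb B(\hat\theta_i,h_{i+1})$. By induction, (S10) holds for all $i\le r+1$ with probability tending to one.

By (2) and (6), $b_i^\beta=N^{-a_i+o(1)}$ for $1\le i\le r$. Since $a_r>1/(2\beta)$, we have $h_{r+1}=b_{r+1}=N^{-1/(2\beta)}$. On the event just described,

$$|\hat\theta_r-\theta^*|\le N^{-a_r+o(1)},\qquad|\hat\theta_{r+1}-\theta^*|\le N^{-1/2+o(1)},$$

$$\sup_{\mathbb B(\hat\theta_r,h_{r+1})}|\nabla\widehat G_{r+1}-\nabla^2F|\le N^{-1/2+1/(2\beta)+o(1)}. \tag{S11}$$

*Expansion.* Integrating (S11) along the segment from $\hat\theta_r$ to $\hat\theta_{r+1}$ gives

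$$\widehat G_{r+1}(\hat\theta_{r+1})-\widehat G_{r+1}(\hat\theta_r)=\nabla F(\hat\theta_{r+1})-\nabla F(\hat\theta_r)+O\big(N^{-1/2+1/(2\beta)-a_r+o(1)}\big). \tag{S12}$$

The remainder is $o(N^{-1/2})$. Because $\beta>1$, (S11) and the Hölder continuity of $\nabla^2F$ give $|\widehat H-H|\le N^{-c}$. They also give $\nabla F(\hat\theta_{r+1})=\widehat H(\hat\theta_{r+1}-\theta^*)+o(N^{-1/2})$. Substitution in (8) yields

$$\hat\theta^{\rm os}-\theta^*=-\widehat H^{-1}\Xi+o_p(N^{-1/2}),\qquad\Xi=\sum_kw_k\{\bar Y_k-\nabla F_k(\hat\theta_r)\}.$$

Given $\hat\theta_r$, the vector $\Xi$ is a sum of independent centered terms with total covariance $V'=\sum_kw_k^2S_k(\hat\theta_r)/n_k'$. Assumption 2.2 gives $N|V'-V|\xrightarrow{p}0$. The fourth moments of the summands of $\sqrt N\,\Xi$ add up to $O(N^{-1})$, so Lyapunov's theorem gives $V^{-1/2}\Xi\xrightarrow{d}Z$.

Given $\hat\theta_r$, the matrix $N\widehat V$ has mean $NV'$, and its entries have variance $O(N^{-1})$. This proves the stated limits. Slutsky's lemma gives the coverage.

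*Uniformity.* Every sequence $P'\in\mathcal N(P)$ satisfies Assumptions 2.1 and 2.2 with slightly changed constants. Its minimizer, Hessian and matrices $S_k$ differ from those of $P$ by $o(1)$, uniformly in $k$. The conclusions therefore hold along every such sequence, and hence uniformly over $\mathcal N(P)$. This proves Theorem 2. Together with Theorem 1, it proves Corollary 1(i).

*Corollary 1(ii).* If $\tau D=o(T)$, then $T_k-e_{r+1}(k)=T-o(T)$ uniformly in $k$. Theorem 2 gives full efficiency, using $r+1$ in the critical case.

Otherwise, $\tau D\ge2cT$ along a subsequence for some $c<1/2$, and then $n_k\le(1-c)T$. Apply the general form of Theorem 1 with $V=V_0/(1-c)$ and $\ell(x)=\min\{|x|^2,1\}$. A uniformly fully efficient estimator would have limiting risk $\mathrm E\ell(\sqrt{1-c}\,Z)<\mathrm E\ell(Z)$, a contradiction. ∎

### S6. Proof of Theorem 3

For (i), exploration $i$ ends at client $k$ by time $e_{i-1}(k)+im\le T_k$. The claim follows from (S10) and the uniformity argument in Section S5.

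For (ii), take $q=i$ in Section S2, with a random top level. Choose the exponents in (S1) so that $\alpha_i<a$, and choose $\epsilon$ with $8(i+1)\epsilon<c$. Let $A$ be the cell containing a minimizer of $T_k-e_i(k)$. By Lemma S1(i), $T_j-\underline e_i(j)<\tau$ for all $j\in A$. Both terms are multiples of $\tau$, so $T_j\le\underline e_i(j)$.

Thus no reported response of $A$ has stage $i$. Since all predecessors of reported responses are reported, under $\mathbb Q$ the estimator is a function of variables independent of $U_{iA}$. Condition on these variables and on all other prior vectors. By (S3), the event $|\hat\theta-x_{i+1}|\le N^{-a}$ confines $U_{iA}$ to a ball of radius

$$CN^{-a}/(w_A\delta_i)\le N^{\alpha_i-a+o(1)}\to0 .$$

Its probability tends to zero under $\mathbb Q$, and by Lemma S2 also under $\mathbb P$. The prior is supported on $\mathcal N(P)$, and $x_{i+1}=\theta^*(P^u)$. ∎

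### S7. Proof of Theorem 4

*Lower bound.* Repeat Section S3 with the new sequence $(a_i)$. Since $\alpha_0>a_0$, all gradient perturbations are $O(\delta_0)=o(\kappa)$, so the alternatives lie in the restricted neighborhood. If $r=0$, there is only the top level, with $\alpha_0=1/2$. In that case $\mathbb P_z=\mathbb Q_z$, and client $k$ contributes exactly $T_k=n_k$ terms to $J$.

*Localization within cells.* In the construction of Lemma S1, let $\epsilon$ tend to zero sufficiently slowly. The cells then have diameter $o(T/\tau)$ and weight at least $N^{-o(1)}$. Put $\omega=\log^3N/\min_Aw_A=N^{o(1)}$. There are at most $\omega/\log^3N$ cells, so Lemma 1 holds simultaneously for all of them with probability tending to one.

Each cell first runs explorations by itself, starting from center 0 and radius 1. It uses $\widehat G_A$ in (6), with next radius $\max\{\omega(b^\beta+\kappa),N^{-1/(2\beta)}\}$. The Cauchy–Schwarz inequality gives $|G_A-w_A\nabla F|\le2\kappa$. As in (S10), the error of each new center is at most $C(b^\beta\log^2N+\kappa)/w_A$.

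An error exponent $a$ is therefore replaced by $\min\{a_0,\varphi(\min\{a,1/(2\beta)\})\}$. By the properties of $\varphi$ in Section 2.3, a bounded number of explorations makes $b^\beta$ polynomially smaller than $\kappa$. The cell then has a center $c_A$ with $|c_A-\theta^*|\le\omega\kappa$. Each exploration, including communication, takes at most $m+\tau\operatorname{diam}(A)=o(T)$ steps.

*Global explorations.* In the first global exploration, cell $A$ uses center $c_A$ and radius $h_1=\max\{2\omega\kappa,N^{-1/(2\beta)}\}$. The convex set $\bigcap_A\mathbb B(c_A,h_1)$ contains $\theta^*$ and every $c_A$. On this set, $\widehat G_1=\sum_A\widehat G_A$ satisfies the bound of Lemma 1 multiplied by the number of cells. Let $\hat\theta_1$ minimize $|\widehat G_1|$ over the intersection of this set with $\mathbb B(0,1)$, taking $\hat\theta_1=0$ if it is empty.

Continue as in Section 4, with $\omega$ in place of $\log^3N$ in (6). In the schedule, replace $m$ by the $o(T)$ steps needed to finish the first global exploration. Then $b_i^\beta=N^{-a_i+o(1)}$ for $1\le i\le r$, and $n_k'/n_k\to1$. If $r\ge1$, the rest of Section S5 applies unchanged.

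If $r=0$, cell $A$ makes its remaining queries at $c_A$, and $\widehat G_{r+1}(\hat\theta_r)$ in (8) is replaced by $\sum_A\widehat G_A(c_A)$. Apply (S12) to each $G_A$ and sum over cells. The total remainder is $N^{-1/2+1/(2\beta)-a_0+o(1)}=o(N^{-1/2})$. The rest of Section S5 applies conditionally on the centers, with $\Xi=\sum_kw_k\bar Y_k-\sum_AG_A(c_A)$. ∎

### S8. Proof of Corollary 2

It suffices to verify Assumption 2.3(a). We use the moderate growth theorem of Tessera and Tointon (2021). It states that for each $\delta>0$ there is $C_\delta$ with the following property. In every connected vertex-transitive graph with $K$ vertices and diameter $D\ge\max\{K^\delta,C_\delta\}$, a ball of integer radius $1\le R\le D$ has at least $C_\delta^{-1}(R/D)^{C_\delta}K$ vertices.

Fix $\epsilon\in(0,1)$. If $D\le\epsilon T/\tau$, the balls in Assumption 2.3(a) contain all clients. Otherwise, $D\ge T^{1/2}\ge K^{1/(2C)}$ for large $T$, so balls of radius $\epsilon D$ contain a fixed positive fraction of the clients. Corollary 1 and Theorem 3 now apply with $e_i(k)=i\tau D$. ∎
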